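# The Price of Truthful Exposure Thresholds in Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Content providers leave a recommendation system when their exposure falls below a threshold. Ben-Porat and Torkan obtained sublinear regret for public thresholds and asked what is possible when providers report them strategically. We answer this question for markets of many small providers with independently drawn thresholds. Suppose the thresholds add up to a share $\rho$ of the traffic in expectation. The largest fraction of the optimal user welfare that a Bayesian truthful algorithm can guarantee is
$$\frac{2+\sqrt\rho}{2+2\sqrt\rho}\quad\text{for }\rho\le 1,\qquad\text{and}\qquad \frac34\quad\text{for every }\rho\ge1 .$$
The impossibility holds even when utilities and arrival probabilities are known. The guarantee holds even when they must be learned, and the providers' audiences may overlap arbitrarily. For $\rho\le1$, we also attain the same ratio in dominant strategies and without a prior, provided that audiences are disjoint or the benchmark retains every provider.

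## 1 Introduction

A recommendation system pays its content providers in exposure. A provider who receives too little stops producing, and the users who liked her content lose it for good. The system may therefore show her content to users who would prefer something else, in order to keep her on the platform.

Ben-Porat and Torkan [1] model this as a contextual bandit in which every arm needs a minimum number of pulls per phase. They achieve regret $\tilde O(T^{2/3})$ when these thresholds are public, and show that regret is linear for algorithms that do not receive them. Their discussion proposes an intermediate model, in which providers report their thresholds and the system seeks both truthfulness and user welfare.

We study that model. Its difficulty is that a subsidy rewards exaggeration. Any exposure granted to a provider who needs it must also be granted to one who could pretend to need it. That exposure comes out of the traffic that serves users and funds other subsidies.

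### 1.1 Our Contribution

The *load* is the sum of the thresholds divided by the phase length. For a bound $\rho$ on the load, write
$$\bar\rho=\min(\rho,1),\qquad \alpha(\rho)=\frac{2+\sqrt{\bar\rho}}{2+2\sqrt{\bar\rho}} .$$

First, no truthful algorithm guarantees more than a fraction $\alpha(\rho)$ of the optimal welfare (Theorem 2). This holds even if the algorithm knows the distribution of the thresholds, has unlimited computation, and allows a lie to gain $o(T)$ pulls. For small loads the loss is about $\sqrt\rho/2$, while public thresholds cost at most a fraction $\rho$ of the unconstrained welfare. Thresholds totalling 1% of the traffic can thus cost 4.5% of the welfare once they are private.

Second, this bound is attained at every load when providers are small (Theorem 1). In particular, three quarters of the optimum remains available however far the thresholds exceed the traffic. The main tool is a coupling lemma that makes a provider's expected exposure non-increasing in her report, and pays for this with the traffic it frees.

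Third, we give an algorithm that needs no prior and is exactly truthful in dominant strategies (Theorem 3). Both algorithms extend to the learning task (Proposition 1). Table 1 lists the ratios in the limit of small providers.

| Truthfulness | Instances and benchmark | Best ratio |
|---|---|---|
| Bayesian | any overlap of audiences, any load | $\alpha(\rho)$ |
| Dominant strategies | disjoint audiences, $\rho\le1$ | $\alpha(\rho)$ |
| Dominant strategies | any utilities, $\rho\le1$, benchmark retains all providers | $\alpha(\rho)$ |
| Dominant strategies | any utilities, $\rho\le1$ | between $1-\sqrt\rho/2$ and $\alpha(\rho)$ |

*Table 1. The two bounds in the last row differ by at most $\rho/2$.*

### 1.2 Related Work

The closest work is [1]. Provider viability is also studied by Mladenov et al. [2] and Huttenlocher et al. [3], in both cases with known thresholds. We know of no earlier welfare bounds for reported thresholds.

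Our problem resembles budget-feasible procurement [4], with traffic as the budget and thresholds as costs. For additive values in large markets, Anari, Goel and Nikzad [5] show that the best ratio there is $1-1/e$. Bayesian versions appear in [6, 7]. Those results do not transfer to our setting. Our providers maximize exposure, as in [1], and the payment itself serves users, so its cost depends on who receives it.

We borrow several ideas. Running an algorithm on resampled types comes from Hartline and Lucier [8] and from [9, 10]. Their reductions preserve welfare by using money. Here there is no money, and an allocation computed for a low threshold can make a provider with a high threshold leave. Meeting a supply constraint first in expectation is standard [7, 11]. Our test for understated thresholds is a form of partial verification [12]. The potential behind Theorem 3 uses Aumann–Shapley prices [13], in the spirit of non-oblivious local search [14].

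## 2 Model

We use the model of [1]. There are $n$ user types, and arms $K=\{0,1,\dots,k\}$. In each of $T$ rounds a type $u$ is drawn independently from $P$. The system observes it and pulls an arm $a$, which yields a utility in $[0,1]$ with mean $\mu_{u,a}$. The reward $r^A$ of an algorithm $A$ is the sum of these utilities.

Rounds are grouped into phases of length $\tau$. Arms $1,\dots,k$ are *providers*. Provider $a$ departs forever at the end of any phase in which she receives fewer than $\delta_a\in\{0,\dots,\tau\}$ pulls. Arm $0$ is the system's own content. It has threshold zero, is not strategic, and may be worthless.

Let $c_a=\delta_a/\tau$. We write $|x|$ for the sum of the entries of $x$, so the load is $|c|$. The benchmark $\mathrm{OPT}(c)$ is the largest expected reward of an algorithm that knows $P$, $\mu$ and $c$.

### 2.1 Reported Thresholds

Each provider has a set of possible thresholds, and reports one of them before the first round. She departs according to her true threshold, and the system observes departures. Her payoff $N_a$ is the number of pulls she receives before departing.

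**Definition 1.** An algorithm is *$\xi$-truthful in dominant strategies* if no false report raises $\mathbb E[N_a]$ by more than $\xi$, whatever the thresholds and the other reports are. Given a prior with independent thresholds, it is *Bayesian $\xi$-truthful* if this holds in expectation over the other providers' thresholds, when they report truthfully.

In the Bayesian case, the possible thresholds are the support of the prior.

### 2.2 The Cost of a Subsidy

The next example ignores lower-order terms and serves only as intuition.

**Example 1.** Two providers have tiny, disjoint audiences of equal value, and nothing else has value. When both thresholds are zero, one provider, say the first, receives at most half of the traffic. Now let her threshold be almost the whole traffic. The benchmark still serves both audiences. A truthful algorithm can still give her only half of the traffic in expectation, since otherwise she would claim this threshold falsely. It can meet her threshold with probability about $1/2$, and so earns about $3/4$ of the optimum.

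### 2.3 Parametric Assumptions

A parameter $\epsilon\in(0,1/4]$ measures the size of a provider.

**Assumption 1 (small thresholds).** Every possible threshold satisfies $c_a\le\epsilon$.

**Assumption 2 (small audiences).** For each provider $a$, the types with $\mu_{u,a}>\mu_{u,0}$ have total probability at most $\epsilon$.

Theorem 1 uses both assumptions, and Theorem 3 uses only the first. Audiences are *disjoint* if every type has positive utility for at most one arm. Until Subsection 5.2, algorithms know $P$ and $\mu$.

We collect lower-order terms in
$$\Delta=T\sqrt{(n+k)/\tau}+k\tau .$$
For fixed $n,k$ and $\tau=\Theta(T^{2/3})$, this is $O(T^{2/3})$. In our formal statements, $O(\cdot)$ hides only absolute constants.

## 3 Exposure Rules

This section reduces the problem to choosing traffic shares. For $x\in\mathbb R_{\ge0}^K$, define
$$F(x)=\max\Big\{\sum_{u,a}\mu_{u,a}y_{u,a}:\ y\ge0,\ \sum_a y_{u,a}\le P_u,\ \sum_u y_{u,a}\le x_a\Big\}.$$
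The function $F$ is concave, non-decreasing and $1$-Lipschitz in $\ell_1$, with $F(0)=0$ and $F\le1$. Let
$$\mathcal X(c)=\{x\ge0:\ |x|\le1,\ \text{and } x_a=0\text{ or }x_a\ge c_a\text{ for all }a\},\qquad W(c)=\max_{x\in\mathcal X(c)}F(x).$$

**Lemma 1.**

(a) For $x\in\mathcal X(c)$, a phase can be run with expected reward $\tau F(x)-O(\sqrt{k\tau})$ so that each provider $a$ is pulled $\lfloor\tau x_a\rfloor$ or $\lceil\tau x_a\rceil$ times, and $\tau x_a$ times in expectation.

(b) $|\mathrm{OPT}(c)-TW(c)|=O(\Delta)$.

The proof is in Appendix A.1.

An *exposure rule* maps each report profile $c$ to a random vector $X\in\mathcal X(c)$ with $|X|\le1-\epsilon$. We will use the spare traffic for learning. The rule is *monotone* for a prior if $\mathbb E[X_a\mid c_a]$ is non-increasing in $c_a$ for every provider.

**Lemma 2.** Let $X$ be an exposure rule. In each case below, there is an algorithm that earns at least $T\,\mathbb E[F(X)\mid c]-O(\Delta)$ at every truthfully reported profile $c$.

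(a) If no $\mathbb E[X_a\mid c]$ depends on $c$, the algorithm is $0$-truthful in dominant strategies.

(b) If the rule is monotone, the algorithm is Bayesian $\tau$-truthful.

*Proof.* For (a), draw $X$ once and apply Lemma 1(a) in every phase. Pulls scheduled for departed providers go to arm $0$. Thresholds are integers, so rounding never takes a truthful provider with $X_a>0$ below her threshold. She therefore collects all her scheduled pulls. Their expected number does not depend on any report, and no provider can collect more than is scheduled.

For (b), change only the first phase. Give each provider with $X_a>0$ exactly her reported threshold, and give the other rounds to arm $0$. A provider who understates her threshold departs after this phase. By monotonicity, overstating cannot increase her expected number of later pulls. A lie therefore gains at most $\tau$. ∎

## 4 Truthful Recommendation

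We first construct an algorithm with ratio $\alpha(\rho)$, and then show that no larger ratio is possible.

### 4.1 The Surrogate Algorithm

Write $\alpha=\alpha(\rho)$, $\ell=1-\alpha$ and $\nu=\frac1{4\ell}-\alpha$. Direct substitution gives
$$\nu\bar\rho=\ell. \tag{1}$$

The algorithm replaces each report by a *surrogate* with the same distribution, and solves the problem for the surrogates. It then honors each provider's allocation with probability $\alpha$. The task is to correlate reports, surrogates and acceptances so that monotonicity is affordable.

Consider one provider whose threshold $t$ has finite support, and let $\bar x$ be a non-negative function on that support. An *$\alpha$-coupling* is a joint law of $(t,\tilde t,I)$ in which $\tilde t$ has the law of $t$, and $I$ is Bernoulli$(\alpha)$ and independent of $\tilde t$. For such a coupling, define
$$Y=I\,t\,\mathbb 1[t>\tilde t],\qquad e(s)=\mathbb E\big[I\bar x(\tilde t)+Y\mid t=s\big],\qquad U(s)=\max_{s'\ge s}e(s').$$
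Here $e(s)$ bounds the exposure needed at report $s$. The function $U$ is the smallest non-increasing exposure that covers these needs.

**Lemma 3 (coupling).**

(a) Some $\alpha$-coupling satisfies $\mathbb E[U(t)]\le\alpha\,\mathbb E[\bar x(t)]+\nu\,\mathbb E[t]$.

(b) Some $\frac34$-coupling satisfies $Y=0$ and $\mathbb E[U(t)]\le\mathbb E[\bar x(t)]$.

Lemma 3 balances the traffic only in expectation. The next lemma restores feasibility in every realization.

**Lemma 4 (repair).** Let the thresholds be independent and satisfy Assumption 1. Let $X$ be jointly distributed with $c$, with $X_0\in[0,1]$ and $X_a\in\{0\}\cup[c_a,\epsilon]$ for $a\ge1$. Suppose non-increasing functions $U_a$ satisfy
$$\mathbb E[X_a\mid c_a]\le U_a(c_a)\le2\epsilon,\qquad \mathbb E[X_0]+\sum_{a\ge1}\mathbb E[U_a(c_a)]\le1,\qquad \mathbb E(|X|-1)_+\le\sqrt\epsilon .$$
Then some monotone exposure rule has expected value at least $\mathbb E[F(X)]-O(\sqrt\epsilon)$.

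We prove these lemmas in Appendices A.2 and A.3.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and the thresholds are independent with $\mathbb E|c|\le\rho$. There is a Bayesian $\tau$-truthful algorithm $A$ with
$$\mathbb E[r^A]\ \ge\ \alpha(\rho)\,\mathbb E[\mathrm{OPT}(c)]-O(\sqrt\epsilon\,T+\Delta).$$

**Proof of Theorem 1.** Let $x^*(c)$ maximize $F$ over the vectors in $\mathcal X(c)$ that give each provider at most $\epsilon$. This restriction loses nothing. By Assumption 2, a provider's traffic beyond $\epsilon$ can be moved to arm $0$ together with users who like arm $0$ at least as much. By Assumption 1, her threshold is still met. Hence $F(x^*(c))=W(c)$.

For each provider, apply Lemma 3 with $\bar x_a(s)=\mathbb E[x_a^*(c)\mid c_a=s]$. Use part (a) if $\rho<1$ and part (b) otherwise. Then generate $X$ as follows.

> **Algorithm 1: Surrogate allocation**
> 1. Independently for each provider, draw $(\tilde c_a,I_a)$ from her coupling, conditioned on $c_a$.
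> 2. Set $\tilde x=x^*(\tilde c)$ and $X_0=\alpha\tilde x_0$.
> 3. Set $X_a=\max(\tilde x_a,c_a)$ if $I_a=1$ and $\tilde x_a>0$. Otherwise set $X_a=0$.

If $c_a\le\tilde c_a$ and $\tilde x_a>0$, then $\tilde x_a\ge c_a$. Therefore
$$I_a\tilde x_a\le X_a\le I_a\tilde x_a+Y_a. \tag{2}$$

*Welfare.* Take an optimal flow $y$ for $F(\tilde x)$. Multiply the flow into each provider $a$ by $I_a$, and the flow into arm $0$ by $\alpha$. By (2), the result is feasible for $X$. The vector $\tilde c$ has the law of $c$, and the $I_a$ are independent of it. Thus $\mathbb E[F(X)]\ge\alpha\,\mathbb E[W(c)]$.

*Expected traffic.* The other providers' surrogates are independent of $(c_a,\tilde c_a,I_a)$ and follow the prior. So the conditional mean of $\tilde x_a$ given this triple is $\bar x_a(\tilde c_a)$. By (2),
$$\mathbb E[X_a\mid c_a]\le e_a(c_a)\le U_a(c_a)\le2\epsilon .$$
If $\rho<1$, Lemma 3(a) and (1) give $\mathbb E[X_0]+\sum_a\mathbb E[U_a]\le\alpha+\nu\rho=1$. If $\rho\ge1$, Lemma 3(b) bounds the same sum by $\mathbb E|\tilde x|\le1$.

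*Overflow.* By (2),
$$|X|\le\alpha+\sum_{a\ge1}(I_a-\alpha)\tilde x_a+\sum_{a\ge1}Y_a .$$
The first sum has mean zero and variance at most $\epsilon/4$. The second sum vanishes if $\rho\ge1$.

If $\rho<1$, then $\alpha\mathbb E[\tilde x_a]+\mathbb E[Y_a]=\mathbb E[e_a]\le\mathbb E[U_a]$, so $\mathbb E[Y_a]\le\nu\mathbb E[c_a]$. The $Y_a$ are independent and lie in $[0,\epsilon]$. Their sum therefore has mean at most $\ell$ and variance at most $\epsilon\ell\le\epsilon/4$. In both cases $\mathbb E(|X|-1)_+\le\sqrt\epsilon$.

Lemma 4 now gives a monotone rule of value at least $\alpha\,\mathbb E[W(c)]-O(\sqrt\epsilon)$. Lemmas 2(b) and 1(b) complete the proof. ∎

### 4.2 Lower Bound

**Theorem 2.** Fix $\rho>0$ and $\alpha'\in(\alpha(\rho),1]$. There is $g>0$ such that for all large $k$ there is an instance with disjoint audiences and i.i.d. thresholds with the following properties. It satisfies $\mathbb E|c|\le\rho$, and Assumptions 1 and 2 with $\epsilon=2/k$. For every $\tau$ that makes its thresholds integers, every Bayesian $\xi$-truthful algorithm $A$ has
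$$\mathbb E[r^A]\ \le\ \alpha'\,\mathbb E\big[\mathrm{OPT}(c)\,\mathbb 1[|c|<\bar\rho]\big]-gT+O(\Delta+k\xi).$$

Since $g$ does not depend on $k$, the additive term in Theorem 1 cannot compensate for a larger ratio.

**Proof of Theorem 2.** Choose a rational $\sigma\in(0,\sqrt{\bar\rho})$ with $\alpha(\sigma^2)<\alpha'$, and set
$$q=\frac{\sigma}{1+\sigma},\qquad h=\sigma(1+\sigma),\qquad \beta=\frac1{(1+\sigma)^2},\qquad B=\frac2{1+\sigma}.$$
These satisfy
$$qh=\sigma^2,\qquad \beta h=q,\qquad 1+\beta(1-\sigma^2)=B,\qquad 1-q+\beta=\alpha(\sigma^2)B .$$
Choose $s>0$ so small that $\sigma^2+2s\le\bar\rho$ and
$$g:=s\big[\alpha'(1-s)(B-2s)-\alpha(\sigma^2)B\big]>0 .$$

The user types are $0,\dots,k$. Type $a\ge1$ has probability $s/k$ and $\mu_{a,a}=1$. Type $0$ has probability $1-s$ and $\mu_{0,0}=\beta s$. All other utilities are zero. Each provider is *high*, with $c_a=h/k$, with probability $q$. Otherwise she is *low*, with $c_a=0$.

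*The benchmark.* For large $k$, the event $|c|\le\sigma^2+s$ has probability at least $1-s$. On this event $|c|<\bar\rho$, and the shares $x_a=c_a+s/k$ and $x_0=1-\sigma^2-2s$ are feasible. Their value is $s+\beta s(1-\sigma^2-2s)\ge s(B-2s)$. By Lemma 1,
$$\mathbb E\big[\mathrm{OPT}(c)\,\mathbb 1[|c|<\bar\rho]\big]\ge sT(1-s)(B-2s)-O(\Delta). \tag{3}$$

*The algorithm.* Let $V_a$ count the phases in which provider $a$ is present, and let $\pi_a=\frac\tau T\mathbb E[V_a-1\mid a\text{ is high}]$. A high provider meets her threshold in all these phases except possibly the last. Hence $\mathbb E[N_a\mid a\text{ is high}]\ge\pi_aTh/k$.

A low provider who reports high generates the same history as a truthful high provider, up to the moment when the latter departs. She therefore collects at least as many pulls. Truthfulness gives $\mathbb E[N_a\mid a\text{ is low}]\ge\pi_aTh/k-\xi$, so
$$\mathbb E[N_a]\ge\pi_aTh/k-\xi .$$

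Type $a$ can be served only while provider $a$ is present, and presence in a round is determined before that round's user arrives. Type $0$ yields reward only when arm $0$ is pulled. Therefore
$$\mathbb E[r^A]\le\sum_{a=1}^k\frac sk\big[(1-q)T+q(\pi_aT+\tau)\big]+\beta s\Big(T-\sum_{a=1}^k\frac{\pi_aTh}k+k\xi\Big).$$
Because $\beta h=q$, all terms containing $\pi_a$ cancel. This leaves
$$\mathbb E[r^A]\le sT\,\alpha(\sigma^2)B+\tau+k\xi .$$
Comparing with (3) proves the theorem. ∎

The proof has three further consequences.

- Truthfulness in dominant strategies implies Bayesian truthfulness. By averaging, such an algorithm also falls below the ratio $\alpha'$ on some fixed profile of load less than $\bar\rho$, whenever $\Delta+k\xi=o(T)$.
- The allocation behind (3) retains all providers, so the bound also holds against a benchmark that must retain them.
- We used only the incentives of a provider with threshold zero. The bound therefore persists if providers subtract their threshold, as a production cost, in each active phase.

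## 5 Extensions and Further Analysis

### 5.1 Dominant Strategies Without a Prior

We now fix each provider's expected exposure in advance, and let the reports affect only how it is randomized. Let
$$W_{\rm all}(c)=\max\{F(x):x\ge c,\ |x|\le1\}$$
be the best value that retains everyone. For $S\subseteq K$, let $b_S$ be the vector $b$ with the entries outside $S$ set to zero.

**Lemma 5 (budgets).** For each $\theta>0$ there are $b\ge0$ with $|b|=1$, a number $\lambda\ge0$ and $\kappa\in[0,\lambda]^K$ such that, with $w_a=\lambda+\theta\kappa_a$:

(i) $F(b_S)\ge\sum_{a\in S}w_ab_a$ for every $S\subseteq K$, with equality for $S=K$;

(ii) $F(x)\le F(b)+\sum_a(\lambda-\kappa_a)(x_a-b_a)$ for every $x\ge0$.

Informally, $b$ equalizes across arms the average value of traffic plus $\theta$ times its marginal value. The proof is in Appendix A.4.

**Theorem 3.** Suppose Assumption 1 holds, and let $\rho\in(0,1]$. Each guarantee below is achieved by an algorithm that uses no prior and is $0$-truthful in dominant strategies. It holds at every profile with $|c|\le\rho$, up to an additive $2\epsilon T+O(\Delta)$.

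(a) Reward $\alpha(\rho)\,TW_{\rm all}(c)$, for any utilities.

(b) Reward $\alpha(\rho)\,\mathrm{OPT}(c)$, for disjoint audiences.

(c) Reward $(1-\sqrt\rho/2)\,\mathrm{OPT}(c)$, for any utilities.

**Proof of Theorem 3.** Take $b$ from Lemma 5, with $\theta$ chosen below, and let $b'=(1-2\epsilon)b$. If $c_a\le b'_a$, set $X_a=b'_a$. Otherwise set $X_a=c_a$ with probability $b'_a/c_a$, and $X_a=0$ with the remaining probability.

We correlate these choices by pipage rounding [15]. While two probabilities are fractional, move them randomly until one becomes integral, preserving their means and their $c$-weighted sum. Rounding the last one adds at most $\epsilon$, so $|X|\le1-\epsilon$. Since $\mathbb E[X_a]=b'_a$ at all profiles, Lemma 2(a) applies.

For $c_a>b'_a$, the inequality $(b'_a-c_a/2)^2\ge0$ gives $(b'_a)^2/c_a\ge b'_a-c_a/4$. Apply Lemma 5(i) to the support of $X$. Using concavity and $w\cdot b=F(b)\le1$, we get
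$$\mathbb E[F(X)]\ge\sum_aw_a(b'_a-c_a/4)_+\ge M-2\epsilon,\qquad\text{where } M:=\sum_aw_a(b_a-c_a/4)_+ .$$
Also, for $|x|\le1$, Lemma 5 gives
$$F(x)\le\lambda+\sum_a\kappa_a\big((\theta+1)b_a-x_a\big). \tag{4}$$

*Parts (a) and (b).* Set $\theta=\alpha/\ell\ge3$. Let $x$ attain $W_{\rm all}(c)$ in (a) and $W(c)$ in (b), and let $Z=\{a:x_a\ge c_a\}$. We claim that
$$F(x)\le\lambda+\sum_{a\in Z}\kappa_a\big((\theta+1)b_a-c_a\big). \tag{5}$$
In (a) we have $Z=K$, and (5) follows from (4).

In (b) we can write $F(x)=\sum_a\phi_a(x_a)$ with $\phi_a(0)=0$. Lemma 5(i) forces $\phi_a(b_a)=w_ab_a$. Varying one coordinate in Lemma 5(ii) then gives
$$\phi_a(x_a)\le(\theta+1)\kappa_ab_a+(\lambda-\kappa_a)x_a .$$
Since $x$ vanishes outside $Z$, summing over $Z$ proves (5).

From the definition of $M$,
$$M\ge\lambda(1-\rho/4)+\theta\sum_{a\in Z}\kappa_a(b_a-c_a/4).$$
We have $\alpha(\theta+1)=\theta$, $\ \theta/4\ge\alpha$ and $\sum_a\kappa_ac_a\le\lambda\rho$. Together with (5) and (1), these give
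$$M-\alpha F(x)\ge\lambda\Big(\ell-\frac\rho4\Big)-\Big(\frac\theta4-\alpha\Big)\lambda\rho=\lambda(\ell-\nu\rho)=0 .$$

*Part (c).* Set $\theta+1=2/\sqrt\rho$. Since $w_a\le(\theta+1)\lambda$,
$$M\ge\lambda+\theta\,\kappa\cdot b-\frac{(\theta+1)\lambda\rho}4=\Big(1-\frac{\sqrt\rho}2\Big)\big(\lambda+(\theta+1)\,\kappa\cdot b\big).$$
By (4), the last factor is at least $W(c)$. Lemmas 1 and 2 finish all three parts. ∎

### 5.2 Unknown Utilities and Arrivals

Theorem 2 applies to learning algorithms as it stands. The positive results carry over as well.

**Proposition 1.** Suppose $\epsilon\tau\ge1$. Theorems 1 and 3 hold when $P$ and $\mu$ are unknown, with an additional loss of $O\big(Tk\sqrt{n/(\epsilon\tau)}\big)$ and with the truthfulness parameter increased by $\tau$.

*Proof.* Pull uniformly random arms in the first $T_0=\lfloor\epsilon\tau\rfloor$ rounds. Form the empirical estimates $\hat P$ and $\hat\mu$, setting unobserved entries to zero, and let $\hat F$ be the resulting value function. The estimates are independent of all thresholds and reports.

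Draw $X$ from the exposure rule built for $\hat F$. In the rest of the first phase, give each provider with $X_a>0$ her reported threshold. This is possible because $|X|\le1-\epsilon$. From the second phase on, follow Lemma 2. The added phase changes any payoff by at most $\tau$.

The proof of Theorem 1 applies to $\hat F$, with $x^*$ again restricted to provider shares of at most $\epsilon$. Disjointness is preserved, since $\mu_{u,a}=0$ implies $\hat\mu_{u,a}=0$. It therefore suffices to bound $\mathbb E\sup_x|\hat F(x)-F(x)|$.

The number $J$ of samples of a pair $(u,a)$ is binomial with mean $T_0P_u/(k+1)$. Hence
$$\mathbb E(\hat\mu_{u,a}-\mu_{u,a})^2\le\mathbb E\frac1{J+1}\le\frac{k+1}{T_0P_u},$$
and so
$$\mathbb E\sup_x|\hat F(x)-F(x)|\le\sum_uP_u\,\mathbb E\max_a|\hat\mu_{u,a}-\mu_{u,a}|+\mathbb E\|\hat P-P\|_1\le(k+2)\sqrt{n/T_0}.\qquad∎$$

For a fixed market and $\tau=\Theta(T^{2/3})$, learning thus costs an additional $O(T^{2/3})$.

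## 6 Discussion

The sublinear regret of [1] cannot be combined with truthful reporting of thresholds. For small providers with independent thresholds, the fraction of welfare that survives is exactly $\alpha(\rho)$.

We do not settle the dominant-strategy ratio when audiences overlap and the benchmark may drop providers. At load one, our bounds for that case are $1/2$ and $3/4$. We also leave open the best ratio when a single provider can demand a large share of the traffic, and matching algorithms for providers who deduct production costs. Finally, Theorem 1 makes no claim about running time. It uses an optimal choice of providers, which is NP-hard to find in general [1].

## A Proofs

### A.1 Proof of Lemma 1

(a) Increase $x_0$ until $|x|=1$. Round $\tau x$ by adding one uniform $[0,1)$ shift to all its prefix sums, taking floors, and taking consecutive differences. This preserves the sum and the expectations, and moves each entry by less than one. It costs at most $\min(k+1,\tau)=O(\sqrt{k\tau})$ per phase. We may therefore assume that $\tau x$ is integral.

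Extend an optimal flow $y$ so that its marginals are exactly $P$ and $x$. For a user of type $u$, *propose* arm $a$ with probability $y_{u,a}/P_u$. The proposal has law $x$ and expected utility $F(x)$.

Suppose $j$ rounds remain, and let $d$ be the vector of unused quotas. Pull an arm with law $d/j$, maximally coupled with the proposal. The pulled sequence is then a uniformly random ordering of the quotas. The hypergeometric variance gives
$$\mathbb E\|d/j-x\|_1\le\sum_a\sqrt{x_a/j}\le\sqrt{(k+1)/j}.$$
Summing over $j$, the pull differs from the proposal $O(\sqrt{k\tau})$ times in expectation.

(b) Part (a) gives $\mathrm{OPT}(c)\ge TW(c)-O(\Delta)$. Conversely, at most $k$ phases end with a departure. In any other phase, the realized traffic shares lie in $\mathcal X(c)$. The mean utilities in that phase sum to at most $\tau(W(c)+\|\hat P-P\|_1)$, where $\hat P$ is the phase's empirical type distribution. Finally, $\mathbb E\|\hat P-P\|_1\le\sqrt{n/\tau}$. ∎

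### A.2 Proof of Lemma 3

Let the support be $t_1<\dots<t_m$, with probabilities $p_i>0$, and write $\bar x_j=\bar x(t_j)$. We specify $z_{ij}=\Pr[t=t_i,\tilde t=t_j,I=1]$.

Any $z\ge0$ with column sums $\alpha p_j$ and row sums at most $p_i$ extends to an $\alpha$-coupling: couple the remaining row and column masses arbitrarily, with $I=0$. For (b) we also require $z_{ij}=0$ when $i>j$. In either case the admissible matrices form a polytope, and
$$p_i\,e(t_i)=\sum_jz_{ij}\big(\bar x_j+t_i\mathbb 1[i>j]\big).$$

*Step 1: prices.* We have
$$\mathbb E[U(t)]=\max_Q\sum_{i,j}p_iQ_{ij}\,e(t_j),$$
where $Q$ ranges over upper-triangular stochastic matrices. This expression is bilinear in $Q$ and $z$. By the minimax theorem, it suffices to find a suitable $z$ for each fixed $Q$.

Define the price $\lambda_j=\sum_ip_iQ_{ij}/p_j\ge0$. The cost to be bounded is
$$\sum_{i,j}\lambda_iz_{ij}\big(\bar x_j+t_i\mathbb 1[i>j]\big).$$
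Since $Q$ moves mass only upward, all prefix sums of $p_i(1-\lambda_i)$ are non-negative, and the full sum is zero.

*Step 2: reduction to two thresholds.* Scan the indices in increasing order, and match each excess $p_j(\lambda_j-1)$ against earlier deficits $p_i(1-\lambda_i)$. The prefix condition makes this possible. We obtain $f_{ij}\ge0$, supported on pairs with $i<j$ and $\lambda_i<1<\lambda_j$, whose row sums are the deficits and whose column sums are the excesses.

For each pair with $f_{ij}>0$, form a block with mass $f_{ij}/(1-\lambda_i)$ at $i$ and mass $f_{ij}/(\lambda_j-1)$ at $j$. Indices of price one form singleton blocks. The blocks partition the distribution, and each has average price one. The constraints on $z$, the cost and the claimed bounds all add over blocks. We may therefore treat one block, normalized to mass one.

In a singleton block, accept mass $\alpha$ on the diagonal. This meets both bounds.

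Otherwise the block has a low threshold $L$ of mass $1-q$ and a high threshold $H$ of mass $q$. Its price vector is a convex combination of $(1,1)$ and $(0,1/q)$. It is enough to give one matrix that meets the bound at both of these vectors.

*Step 3: part (a).* Let $\zeta=(1-q)(\alpha q-\ell)_+$, and set
$$z_{HH}=\alpha q^2,\qquad z_{LH}=\alpha q(1-q),\qquad z_{HL}=\zeta,\qquad z_{LL}=\alpha(1-q)-\zeta .$$
The column sums are correct. Since $\zeta\le\alpha q(1-q)$, all entries are non-negative and row $H$ sums to at most $\alpha q$. Row $L$ sums to at most $(1-q)(\alpha+\ell)=1-q$.

The inequality $(q-2\ell)^2\ge0$ gives $q-\ell\le q^2/(4\ell)$. Hence
$$\zeta=(q-\ell-\alpha q^2)_+\le\nu q^2 .$$
At prices $(1,1)$ the cost is $\alpha\mathbb E[\bar x]+\zeta t_H$. At prices $(0,1/q)$ it is
$$\alpha q\bar x_H+\frac\zeta q(\bar x_L+t_H)\le\alpha q\bar x_H+\alpha(1-q)\bar x_L+\nu q\,t_H .$$
Both costs are at most $\alpha\mathbb E[\bar x]+\nu\mathbb E[t]$.

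*Step 4: part (b).* Set
$$z_{HH}=(q-\tfrac14)_+,\qquad z_{LH}=\tfrac34q-z_{HH},\qquad z_{HL}=0,\qquad z_{LL}=\tfrac34(1-q).$$
The entries are non-negative and the column sums are correct. Row $H$ sums to at most $q$, and row $L$ sums to $\frac34-(q-\frac14)_+\le1-q$.

At prices $(1,1)$ the cost is $\frac34\mathbb E[\bar x]$. At prices $(0,1/q)$ it is $z_{HH}\bar x_H/q\le q\bar x_H$, because $q-\frac14\le q^2$. Both costs are at most $\mathbb E[\bar x]$. ∎

### A.3 Proof of Lemma 4

The expected value and the conditional exposures of an exposure rule range over a compact convex set. Monotonicity is a finite list of linear inequalities between consecutive conditional exposures, and the zero rule satisfies them.

Attach non-negative multipliers to these inequalities. The Lagrangian of a rule $X''$ has the form
$$\mathbb E\Big[F(X'')+\sum_{a\ge1}\eta_aX''_a\Big],$$
where $\eta_a$ is a function of $c_a$. By construction, $\mathbb E[\eta_aU(c_a)]\ge0$ for every non-increasing $U$. By the minimax theorem, it suffices to find, for each such $\eta$, a rule whose Lagrangian is at least $\mathbb E[F(X)]-O(\sqrt\epsilon)$. This rule need not be monotone.

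Let $\eta_0=0$ and $\eta^*=\max_{a\in K}\eta_a$. If $\mathbb E[\eta^*]\ge2$, give share $1-\epsilon$ to an arm attaining $\eta^*$. The Lagrangian is then at least $1\ge\mathbb E[F(X)]$. From now on, assume $\mathbb E[\eta^*]<2$.

*A price for spare traffic.* Let $N=1/\sqrt\epsilon$, and let $\lambda$ be the smallest non-negative number with $\sum_a\Pr[\eta_a>\lambda]\le N$. If $\lambda>0$, then $\sum_a\Pr[\eta_a\ge\lambda]>N$, and independence gives
$$\Pr[\eta^*<\lambda]\le e^{-N}.$$
This also holds if $\lambda=0$. Since $\lambda(1-e^{-N})\le\mathbb E[\eta^*]$, we get $\lambda\le4$.

For $v\ge\lambda$, let $S(v)=\sum_a\Pr[\eta_a>v]\le N$. Then $\Pr[\eta^*>v]\ge1-e^{-S(v)}\ge S(v)/(N+1)$. Integrating over $v\ge\lambda$ gives
$$\sum_a\mathbb E(\eta_a-\lambda)_+\le2(N+1). \tag{6}$$

*The rule.* Given $c$, draw $X$. Remove providers one at a time, and then decrease $X_0$ continuously, stopping as soon as the total is at most $1-2\epsilon$. Call the result $X'$. The removed traffic is at most $(|X|-1)_++3\epsilon$, so
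$$\mathbb E[F(X')]\ge\mathbb E[F(X)]-\sqrt\epsilon-3\epsilon .$$
Obtain $X''$ by adding $R=1-\epsilon-|X'|$ to an arm attaining $\eta^*$. Since $R\ge\epsilon$, that arm's threshold is met, and $X''$ is an exposure rule.

*Its Lagrangian.* We have $\eta^*R\ge\lambda R-\lambda\mathbb 1[\eta^*<\lambda]$ and $0\le X'\le X$. Therefore
$$\eta\cdot X''\ge\lambda(1-\epsilon)-\lambda X_0-\sum_{a\ge1}(\lambda-\eta_a)_+X_a-\lambda\mathbb 1[\eta^*<\lambda].$$
For each provider, condition on $c_a$ and use the identity $(\lambda-\eta_a)_+=\lambda-\eta_a+(\eta_a-\lambda)_+$. Since $\mathbb E[\eta_aU_a]\ge0$ and $U_a\le2\epsilon$,
$$\mathbb E[(\lambda-\eta_a)_+X_a]\le\mathbb E[(\lambda-\eta_a)_+U_a]\le\lambda\mathbb E[U_a]+2\epsilon\,\mathbb E(\eta_a-\lambda)_+ .$$
Sum over the providers, and apply (6) and the hypothesis $\mathbb E[X_0]+\sum_a\mathbb E[U_a]\le1$. This gives
$$\mathbb E[\eta\cdot X'']\ge-4\epsilon-4\epsilon(N+1)-4e^{-N}=-O(\sqrt\epsilon).$$
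Since $F(X'')\ge F(X')$, the lemma follows. ∎

### A.4 Proof of Lemma 5

By linear programming duality,
$$F(x)=\min_{\omega\in[0,1]^K}\{\omega\cdot x+G(\omega)\},\qquad G(\omega)=\sum_uP_u\max_a(\mu_{u,a}-\omega_a)_+ .$$
Each term of $G$ equals the larger of its values at $\omega$ and $\omega'$ when evaluated at $\omega\wedge\omega'$. At $\omega\vee\omega'$ it is at most the smaller of the two. Hence $G(\omega\wedge\omega')+G(\omega\vee\omega')\le G(\omega)+G(\omega')$.

For $\zeta>0$, let $J_x(\omega)=\omega\cdot x+G(\omega)+\zeta\|\omega\|_2^2$, and let $F_\zeta(x)$ be its minimum over $[0,1]^K$. The minimizer $\omega(x)$ is unique. So $F_\zeta$ is concave and continuously differentiable, with gradient $\omega(x)$. Also, $F_\zeta\to F$ uniformly as $\zeta\to0$.

The gradient is coordinatewise non-increasing. Indeed, let $x'\le x$, $\omega=\omega(x)$ and $\omega'=\omega(x')$. Then
$$J_x(\omega\wedge\omega')+J_{x'}(\omega\vee\omega')-J_x(\omega)-J_{x'}(\omega')\le(x'-x)\cdot(\omega-\omega')_+\le0 ,$$
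and uniqueness forces $\omega\le\omega'$.

Let $b$ maximize
$$\theta F_\zeta(b)+\int_0^1\frac{F_\zeta(vb)-F_\zeta(0)}v\,dv$$
over $\{b\ge0:|b|=1\}$. The gradient of this objective is $\theta\omega(b)+\bar\omega$, where $\bar\omega=\int_0^1\omega(vb)\,dv\ge\omega(b)$. Write its largest coordinate as $(\theta+1)\lambda$. Then $\omega_a(b)\le\lambda\le1$ for all $a$, so $\kappa_a:=\lambda-\omega_a(b)$ lies in $[0,\lambda]$.

By optimality, every $a$ with $b_a>0$ attains the largest coordinate. For these arms, $\bar\omega_a=\lambda+\theta\kappa_a=w_a$. For every $S\subseteq K$, monotonicity of the gradient now gives
$$F_\zeta(b_S)-F_\zeta(0)=\int_0^1\omega(vb_S)\cdot b_S\,dv\ \ge\ \bar\omega\cdot b_S=\sum_{a\in S}w_ab_a ,$$
with equality for $S=K$. Concavity gives (ii) for $F_\zeta$.

Finally, let $\zeta\to0$ along a sequence on which $(b,\lambda,\kappa)$ converges. Both properties pass to the limit. ∎
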